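# Information Contraction with Quantum Side Information: The Completely Less Noisy Order, an Exact Contraction Coefficient, and $(\varepsilon,\delta)$-Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong data-processing inequalities for private mechanisms are usually proved for an observer who holds no quantum side information. In this work, we study finite-dimensional channels when the observer also holds an arbitrary quantum reference system. We show that one channel is completely less noisy than another if and only if it can reproduce every joint observable of the reference and the other's output, without bias and with no larger variance. The Petz $f$-divergences with non-affine operator convex $f$ induce exactly two such channel orders, and operator convexity cannot be dropped. We then give an exact semidefinite formula for the complete contraction coefficient of the quantum relative entropy. For classical $(\varepsilon,\delta)$-locally differentially private mechanisms on $k\ge2$ inputs, its largest value is $1-(1-\tanh^2\frac\varepsilon2)(1-(k-1)\delta)_+$. Thus quantum side information leaves the worst case unchanged when $\delta=0$, but it multiplies a positive $\delta$ by $k-1$.

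## I. Introduction

Lower bounds for inference under local differential privacy (LDP) rest on the fact that a private mechanism contracts divergences [2]. Under $(\varepsilon,0)$-LDP, the relative entropy contracts by the factor $\tanh^2(\varepsilon/2)$ [16]. Nuradha, George and Hirche [1] recently obtained contraction bounds that allow $\delta>0$, with hockey-stick coefficients that do not depend on the input alphabet. They ask for tight $f$-divergence bounds and for the effect of $\delta$, and they point toward the quantum setting.

To use such a bound inside a larger quantum protocol, one must allow for a reference system that is correlated with the input. Hirche, Rouzé and Stilck França [3] introduced the *completely less noisy* order and the *complete contraction coefficient* to account for such systems. Both involve an optimization over references of unbounded dimension. Doeblin coefficients give computable upper bounds on the coefficient [4], but we are not aware of an exact formula.

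A related question is which divergences induce the same comparison of channels. Classically, all non-affine operator convex $f$ give the same contraction coefficient [5] and the same order [6], [7]. The statement about orders also holds for the quantum $f$-divergences defined through hockey-stick integrals [8]. For the monotone quantum $\chi^2$-divergences, however, contraction depends on the choice of divergence [9], and a $\chi^2$ characterization of the less noisy order was judged unlikely in [3, Sec. 6.2].

In this work, we answer both questions for finite-dimensional channels with a quantum reference. In Section III, we prove a Blackwell-type characterization of the completely less noisy order (Theorem 1). The same order is induced by every monotone $\chi^2$-divergence except the maximal one, and by every operator convex Petz divergence outside one explicit family. The exceptions induce a second, strictly weaker order. We also show that operator convexity is necessary, which gives a converse to the classical theorem of [7] (Proposition 2). In Section IV, we compute the complete contraction coefficient of every channel (Theorem 2) and show that its complement is multiplicative. In Section V, we find its exact worst case over classical $(\varepsilon,\delta)$-LDP mechanisms (Theorem 3). In particular, for every $\delta>0$ there is a $(0,\delta)$-LDP mechanism whose complete contraction coefficient equals one.

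We use the variational and integral representations of [10], [11] and the comparison with erasure channels of [13], [3]. The *sufficiency* of a variance comparison through a linear map on observables is an idea that we recall from Zhu and Wang [12], and we reprove what we need of it. Our main new tool is Lemma 1, which makes the converse statements possible.

## II. Preliminaries and Notation

All systems are finite dimensional and all alphabets are finite. We write $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$, and $\|\cdot\|$ is the operator norm. A channel $\mathcal N:A\to B$ is a completely positive trace-preserving map, with adjoint $\mathcal N^\dagger$. By shrinking $B$, we always assume $\mathcal N(I)>0$. A classical channel $K(y|x)$ is identified with $\rho\mapsto\sum_{x,y}K(y|x)\langle x|\rho|x\rangle\,|y\rangle\langle y|$.

Reference systems are denoted by $R$ and $S$, and identities on them are suppressed. Thus for $h=\sum_{r,s}|r\rangle\langle s|\otimes h_{rs}:SA\to RA$, we write $\mathcal Nh=\sum_{r,s}|r\rangle\langle s|\otimes\mathcal N(h_{rs})$.

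Let $\alpha>0$ act on $RA$, let $\beta>0$ act on $SA$, and let $s\in[0,1]$. With $\Lambda(Z)=s\alpha Z+(1-s)Z\beta$, define

$$
\Gamma_s(h;\alpha,\beta):=\langle h,\Lambda^{-1}h\rangle=\max_Z\big\{2\operatorname{Re}\langle Z,h\rangle-s\operatorname{Tr}\alpha ZZ^\dagger-(1-s)\operatorname{Tr}\beta Z^\dagger Z\big\}.\tag{II.1}
$$

We have $\Gamma_s(h;\alpha,\beta)=\Gamma_{1-s}(h^\dagger;\beta,\alpha)$. For $s=1$ we omit $\beta$, since $\Gamma_1(h;\alpha)=\operatorname{Tr}h^\dagger\alpha^{-1}h$. On the reference $R\oplus S$, set

$$
\sigma=\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix},\quad H=\begin{pmatrix}0&h\\h^\dagger&0\end{pmatrix}.\quad\text{Then}\quad\Gamma_s(H;\sigma,\sigma)=\Gamma_s(h;\alpha,\beta)+\Gamma_{1-s}(h;\alpha,\beta).\tag{II.2}
$$

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. For positive definite states $\rho=\sum_ip_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_jq_j|v_j\rangle\langle v_j|$, the Petz and maximal $f$-divergences are

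$$
D_f(\rho\|\sigma)=\sum_{i,j}q_jf(p_i/q_j)|\langle u_i|v_j\rangle|^2,\qquad\widehat D_f(\rho\|\sigma)=\operatorname{Tr}\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2}).
$$

The relative entropy $D$ is $D_f$ for $f(x)=x\log x$. For a nonzero finite positive measure $\mu$ on $[0,1]$, let

$$
\chi^2_\mu(\rho\|\sigma)=\int\Gamma_s(\rho-\sigma;\sigma,\sigma)\,d\mu(s).
$$

Up to normalization, these are the $\chi^2$-divergences of the monotone metrics [11]. We call $\mu$ *interior* if $\mu((0,1))>0$.

**Definition 1.** Let $\mathcal N:A\to B$ and $\mathcal M:A\to C$ be channels and let $\mathbb D$ be a divergence. We write $\mathcal N\succeq_{\mathbb D}\mathcal M$ if

$$
\mathbb D(\mathcal M\rho\|\mathcal M\sigma)\le\mathbb D(\mathcal N\rho\|\mathcal N\sigma)
$$

for all $R$ and all positive definite states $\rho,\sigma$ on $RA$. The order $\succeq_D$ is the *completely less noisy* order. The *complete contraction coefficient* is

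$$
\eta^c(\mathcal M):=\sup_R\ \sup_{\rho\ne\sigma,\ \rho_R=\sigma_R}\frac{D(\mathcal M\rho\|\mathcal M\sigma)}{D(\rho\|\sigma)}.
$$

For $D$, the restriction to positive definite states loses nothing. Indeed, $D$ converges when both arguments are mixed with a vanishing amount of the same full-rank state.

**Definition 2.** Let $E_\gamma(P\|Q)=\sum_y(P(y)-\gamma Q(y))_+$. A classical mechanism $K$ is *$(\varepsilon,\delta)$-LDP* if $E_{e^\varepsilon}(K(\cdot|x)\|K(\cdot|x'))\le\delta$ for all $x,x'$.

### A. Previous results

We need the standard integral representation of operator convex functions.

**Proposition 1** (see [10]). *If $f$ is operator convex on $(0,\infty)$ and $f(1)=0$, there is a finite positive measure $\mu_f$ on $[0,1]$ such that*

$$
f(x)=f'(1)(x-1)+\int\frac{(x-1)^2}{sx+1-s}\,d\mu_f(s).
$$

Substituting this into the definitions gives

$$
D_f(\rho\|\sigma)=\int\Gamma_s(\rho-\sigma;\rho,\sigma)\,d\mu_f(s),\qquad
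\widehat D_f(\rho\|\sigma)=\int\Gamma_1\big(\rho-\sigma;s\rho+(1-s)\sigma\big)\,d\mu_f(s).\tag{II.3}
$$

For $x\log x$, Taylor's formula gives $d\mu_f=(1-s)\,ds$. The measure $\mu_f$ fails to be interior only when $f$ is a linear combination of $x-1$, $(x-1)^2$ and $(x-1)^2/x$.

## III. The Completely Less Noisy Order

In this section, we fix channels $\mathcal N:A\to B$ and $\mathcal M:A\to C$ and study the gap

$$
G_s(h;\alpha,\beta):=\Gamma_s(\mathcal Nh;\mathcal N\alpha,\mathcal N\beta)-\Gamma_s(\mathcal Mh;\mathcal M\alpha,\mathcal M\beta).
$$

We write $G_s\ge0$ if this is nonnegative for all $R,S,h,\alpha,\beta$. Let $\mathcal C$ be the set of finite positive measures $\nu$ on $[0,1]$ such that $\int G_s\,d\nu(s)\ge0$ for all such arguments.

A comparison of divergences controls only an average of $G_s$ over $s$. We first show that a larger reference system lets us undo this average.

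**Lemma 1.** *If $\nu\in\mathcal C$ and $c\in\mathbb R$, then $(s-c)^2\,d\nu(s)$ belongs to $\mathcal C$.*

*Proof.* Given $h,\alpha,\beta$, define on the reference $S\oplus R$

$$
\alpha_t=\begin{pmatrix}\beta&th^\dagger\\th&\alpha\end{pmatrix},\qquad
h_t=\begin{pmatrix}\beta\\cth\end{pmatrix},\qquad
e=\begin{pmatrix}I\\0\end{pmatrix},\qquad
\bar h=\begin{pmatrix}0\\h\end{pmatrix}.
$$

For small real $t$ we have $\alpha_t>0$. Let $\Lambda(Z)=s\alpha_tZ+(1-s)Z\beta$. Then

$$
h_t=\Lambda(e)+(c-s)t\,\bar h,\qquad\langle e,\Lambda e\rangle=\operatorname{Tr}\beta,\qquad\langle e,\bar h\rangle=0.
$$

It follows that

$$
\Gamma_s(h_t;\alpha_t,\beta)=\operatorname{Tr}\beta+t^2(s-c)^2\,\Gamma_s(\bar h;\alpha_t,\beta).
$$

Both channels preserve this block structure and the trace, so the same identity holds at their outputs. Subtracting the two output identities gives

$$
G_s(h_t;\alpha_t,\beta)=t^2(s-c)^2\,G_s(\bar h;\alpha_t,\beta).
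$$

Integrate against $\nu$ and divide by $t^2$. As $t\to0$, $G_s(\bar h;\alpha_t,\beta)$ converges to $G_s(h;\alpha,\beta)$ uniformly in $s$, which proves the claim. ∎

**Lemma 2.** *Let $\nu\in\mathcal C$ be nonzero. Then $G_0\ge0$ and $G_1\ge0$. If $\nu$ is interior, then $G_s\ge0$ for every $s\in[0,1]$.*

*Proof.* Take $s_0$ in the support of $\nu$, with $s_0\in(0,1)$ if $\nu$ is interior. Put

$$
p(s)=(s-s_0-1)^2(s-s_0+1)^2.
$$

By Lemma 1, $p^n\nu\in\mathcal C$ for every $n$. On $[0,1]$, the polynomial $p$ has its unique maximum at $s_0$. Hence the normalized measures $p^n\nu/\int p^nd\nu$ converge weakly to the point mass at $s_0$. Since $G_s$ is continuous in $s$, we obtain $G_{s_0}\ge0$.

If $s_0$ is an endpoint, taking adjoints gives the other endpoint. If $s_0\in(0,1)$, then for every $s\in(0,1)$,

$$
G_s(h;\alpha,\beta)=G_{s_0}\Big(h;\tfrac{s}{s_0}\alpha,\tfrac{1-s}{1-s_0}\beta\Big)\ge0.
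$$

The endpoints follow by continuity. ∎

Next, we translate these inequalities into statements about observables.

**Definition 3.** We say that $\mathcal N$ *reproduces the observables* of $\mathcal M$ if, for every $R$ and every Hermitian $Z$ on $RC$, there is a Hermitian $Y$ on $RB$ with

$$
\mathcal N^\dagger(Y)=\mathcal M^\dagger(Z),\qquad\mathcal N^\dagger(Y^2)\le\mathcal M^\dagger(Z^2).\tag{III.1}
$$

That is, on every input state, $Y$ has the same mean as $Z$ and no larger variance.

A *lift* from $\mathcal M$ to $\mathcal N$ is a linear map $T$ from operators on $C$ to operators on $B$ such that

$$
\mathcal N^\dagger\circ T=\mathcal M^\dagger,\qquad\mathcal N^\dagger\big(T(Z)T(Z)^\dagger\big)\le\mathcal M^\dagger(ZZ^\dagger)\tag{III.2}
$$

for all block operators $Z:SC\to RC$. It need not preserve positivity or Hermiticity.

It suffices to check the inequality in (III.2) for the single column $Z_0=\sum_a|a\rangle\otimes X_a$, where $(X_a)$ is a basis of the operators on $C$. Indeed, every block column has the form $(L\otimes I)Z_0$, and $ZZ^\dagger$ is a sum over the block columns of $Z$. By a Schur complement, the existence of a lift is therefore a semidefinite feasibility problem.

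**Lemma 3.**

1. *$G_{1/2}\ge0$ if and only if $\mathcal N$ reproduces the observables of $\mathcal M$.*
2. *$G_1\ge0$ if and only if there is a lift from $\mathcal M$ to $\mathcal N$. To obtain a lift, it suffices that $G_1\ge0$ for trivial $S$.*

*Proof.* Given a lift, substituting $T(Z)$ for $Z$ in (II.1) yields $G_1\ge0$. For Hermitian $H$, the maximum defining $\Gamma_{1/2}(H;\sigma,\sigma)$ is attained at a Hermitian $Z$. Hence (III.1) gives $G_{1/2}(H;\sigma,\sigma)\ge0$, and (II.2) then gives $G_{1/2}\ge0$.

We prove the two converses together. In case 1, let $s=1/2$, let $Z$ be Hermitian, and let $Y$ and $h$ range over Hermitian operators. In case 2, let $s=1$, let $Z=Z_0$, and let $Y$ and $h$ range over block columns.

Fix $\sigma>0$ on $RA$, and write $\Gamma(h;\sigma)$ for $\Gamma_{1/2}(h;\sigma,\sigma)$ or $\Gamma_1(h;\sigma)$, respectively. By (II.1), $\Gamma(\cdot\,;\sigma)^{1/2}$ is the norm dual to $(\operatorname{Tr}\sigma ZZ^\dagger)^{1/2}$. Put $b=\operatorname{Tr}\sigma\mathcal M^\dagger(ZZ^\dagger)$. The hypothesis gives

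$$
(\operatorname{Re}\langle Z,\mathcal Mh\rangle)^2\le b\,\Gamma(\mathcal Mh;\mathcal M\sigma)\le b\,\Gamma(\mathcal Nh;\mathcal N\sigma).
$$

Thus $\mathcal Nh\mapsto\operatorname{Re}\langle Z,\mathcal Mh\rangle$ is a well-defined real linear functional of norm at most $\sqrt b$. Extend it without increasing its norm, and represent it as $\operatorname{Re}\langle Y,\cdot\rangle$. We obtain $Y$, depending on $\sigma$, with

$$
\mathcal N^\dagger(Y)=\mathcal M^\dagger(Z),\qquad\operatorname{Tr}\sigma\mathcal N^\dagger(YY^\dagger)\le\operatorname{Tr}\sigma\mathcal M^\dagger(ZZ^\dagger).\tag{III.3}
$$

To remove the dependence on $\sigma$, consider the nonempty set

$$
\mathcal S=\{\mathcal N^\dagger(YY^\dagger)+P:\ \mathcal N^\dagger(Y)=\mathcal M^\dagger(Z),\ P\ge0\}.
$$

It is convex because $Y\mapsto YY^\dagger$ is convex in the operator order. It is closed because $\operatorname{Tr}\mathcal N^\dagger(YY^\dagger)=\operatorname{Tr}\mathcal N(I)YY^\dagger$ is coercive.

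Suppose that $\mathcal M^\dagger(ZZ^\dagger)\notin\mathcal S$. Then some Hermitian $\sigma$ satisfies

$$
\operatorname{Tr}\sigma\mathcal M^\dagger(ZZ^\dagger)<\inf_{X\in\mathcal S}\operatorname{Tr}\sigma X.
$$

Since $P\ge0$ is arbitrary, $\sigma\ge0$. Every element of $\mathcal S$ is positive semidefinite, so the strict inequality survives the addition of a small multiple of $I$ to $\sigma$. This contradicts (III.3).

Hence $\mathcal M^\dagger(ZZ^\dagger)\in\mathcal S$. In case 1, this is (III.1). In case 2, write $Y=\sum_a|a\rangle\otimes Y_a$ and set $T(X_a)=Y_a$. ∎

**Theorem 1 (The two complete orders).** *Let $\mathcal N$ and $\mathcal M$ be finite-dimensional channels with the same input. Let $f$ be non-affine and operator convex with $f(1)=0$, and let $\mu\ne0$.*

1. *Let $\mathbb D$ be $D_f$ with $\mu_f$ interior, or $\chi^2_\mu$ with $\mu$ interior. Then $\mathcal N\succeq_{\mathbb D}\mathcal M$ if and only if $\mathcal N$ reproduces the observables of $\mathcal M$. In particular, all these divergences induce the completely less noisy order.*
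2. *Let $\mathbb D$ be $D_f$ with $\mu_f$ not interior, $\chi^2_\mu$ with $\mu$ not interior, or $\widehat D_f$. Then $\mathcal N\succeq_{\mathbb D}\mathcal M$ if and only if there is a lift from $\mathcal M$ to $\mathcal N$.*

*The first order implies the second.*

*Proof.* Suppose that $\mathcal N\succeq_{\mathbb D}\mathcal M$. Take $\sigma$ and $H$ as in (II.2), with $\operatorname{Tr}\sigma=1$ by homogeneity. Apply the hypothesis to $\rho=\sigma+tH$, divide by $t^2$, and let $t\to0$.

For $\chi^2_\mu$, (II.2) shows that $\mathcal C$ contains the sum of $\mu$ and its reflection under $s\mapsto1-s$. By (II.3), the same holds for $D_f$ with $\mu=\mu_f$, and for $\widehat D_f$ with $\mu$ a point mass at $1$. Lemmas 2 and 3 now give a lift in all cases, and they give (III.1) in the interior cases.

Conversely, (III.1) gives $G_{1/2}\ge0$ by Lemma 3, and hence $G_s\ge0$ for all $s$ by Lemma 2. A lift gives $G_1\ge0$, and hence $G_0\ge0$. Integrating these inequalities in (II.3), or in the definition of $\chi^2_\mu$, concludes the proof. ∎

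**Remark 1 (The two orders differ).** Let $\mathcal N$ map a classical bit $x$ to $\rho_x$, where $\rho_0,\rho_1>0$ do not commute. Write the spectral decomposition $\rho_0^{-1/2}\rho_1\rho_0^{-1/2}=\sum_zzP_z$, and let $\mathcal M$ be the classical channel $M(z|x)=z^x\operatorname{Tr}\rho_0P_z$. Define

$$
T(X)=\rho_0^{-1/2}\Big(\sum_zX_{zz}P_z\Big)\rho_0^{1/2}.
$$

Then $\operatorname{Tr}\rho_xT(X)=\sum_zM(z|x)X_{zz}$ and $\operatorname{Tr}\rho_xT(X)T(X')^\dagger=\sum_zM(z|x)X_{zz}\overline{X'_{zz}}$, so $T$ is a lift.

Now take $Z=\sum_zz|z\rangle\langle z|$ and $m=\operatorname{Tr}\rho_1\rho_0^{-1}\rho_1$. Condition (III.1) would require $\operatorname{Tr}\rho_1Y=m$ and $\operatorname{Tr}\rho_0Y^2\le m$. Equality in the Cauchy–Schwarz inequality then forces $Y=\rho_0^{-1}\rho_1$, which is not Hermitian.

For classical channels, the two orders coincide and take an elementary form.

**Corollary 1.** *Let $K(y|x)$ and $K'(z|x)$ be classical channels. Each order in Theorem 1 holds from $K$ to $K'$ if and only if there is a real matrix $T$ such that, for all $x$ and all real $g$,*

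$$
\sum_yK(y|x)(Tg)(y)=\sum_zK'(z|x)g(z),\qquad\sum_yK(y|x)(Tg)(y)^2\le\sum_zK'(z|x)g(z)^2.\tag{III.4}
$$

*Proof.* Either order provides a lift. Apply it to $\operatorname{diag}(g)$ and keep the real parts of the diagonal entries. This preserves the means and does not increase the second moments, so it gives (III.4).

Conversely, let $Z$ be Hermitian, with diagonal blocks $Z_z$ acting on $R$. Let $Y$ be block diagonal with $Y_y=\sum_zT_{yz}Z_z$. The means agree by (III.4). Moreover, the matrix $\operatorname{diag}K'(\cdot|x)-T^{\mathsf T}\operatorname{diag}K(\cdot|x)\,T$ is positive semidefinite, so

$$
\sum_yK(y|x)Y_y^2\le\sum_zK'(z|x)Z_z^2\le\sum_zK'(z|x)(Z^2)_z.
$$

This is (III.1), which implies both orders. ∎

**Proposition 2 (Operator convexity is necessary).** *Let $f$ be convex but not operator convex on $(0,\infty)$, with $f(1)=0$. Then there are binary-input classical channels $K\succeq_DK'$, with positive entries, such that*

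$$
D_f\big(K'(\cdot|1)\|K'(\cdot|0)\big)>D_f\big(K(\cdot|1)\|K(\cdot|0)\big).
$$

*Proof.* Since $f$ is continuous, there are matrices $F_1,F_2>0$ and a unit vector $\xi$ such that, with $F=(F_1+F_2)/2$,

$$
\langle\xi,f(F)\xi\rangle>\tfrac12\langle\xi,f(F_1)\xi\rangle+\tfrac12\langle\xi,f(F_2)\xi\rangle.\tag{III.5}
$$

We may assume $\langle\xi,F\xi\rangle=1$. To arrange this, append a suitable common positive diagonal entry to $F_1$ and $F_2$, and replace $\xi$ by $\sqrt t\,\xi\oplus\sqrt{1-t}$ for small $t>0$.

Let $\tilde F=F_1\oplus F_2$ and $\iota\psi=(\psi\oplus\psi)/\sqrt2$, so that $\iota^\dagger\tilde F^x\iota=F^x$ for $x\in\{0,1\}$. Write the spectral decompositions $F=\sum_zzP_z$ and $\tilde F=\sum_yy\tilde P_y$. Discarding outputs of probability zero, define

$$
K'(z|x)=z^x\|P_z\xi\|^2,\qquad K(y|x)=y^x\|\tilde P_y\iota\xi\|^2.
$$

The claimed strict inequality is then (III.5). It remains to verify (III.4). Put

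$$
(Tg)(y)=\frac{\operatorname{Re}\langle\tilde P_y\iota\xi,\iota g(F)\xi\rangle}{\|\tilde P_y\iota\xi\|^2}.
$$

Its mean under $K(\cdot|x)$ is $\langle\xi,F^xg(F)\xi\rangle$. By Cauchy–Schwarz, its second moment is at most

$$
\sum_yy^x\|\tilde P_y\iota g(F)\xi\|^2\le\langle\xi,F^xg(F)^2\xi\rangle.
$$

These are the two moments of $g$ under $K'(\cdot|x)$, so Corollary 1 applies. ∎

**Remark 2.** By continuity, the violation persists for nearby inputs of full support. Together with Theorem 1 and Remark 1, this shows that a convex $f$ induces the completely less noisy order through $D_f$ exactly when it is operator convex and $\mu_f$ is interior. Together with [7], it shows that a convex $f$ induces the classical less noisy order exactly when it is non-affine and operator convex.

## IV. The Complete Contraction Coefficient

In this section, we compare $\mathcal M:A\to C$ with the erasure channel $\mathcal E_\eta(\rho)=\eta\rho\oplus(1-\eta)\operatorname{Tr}\rho$. For this comparison, the two orders will again coincide.

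Let $J=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal M(|i\rangle\langle j|)$ be the Choi operator on $AC$, and let $J^{-1}$ be its inverse on its support. Define

$$
u(\mathcal M):=\min_\tau\big\|\operatorname{Tr}_C\big[(I\otimes\tau)J^{-1}(I\otimes\tau)\big]\big\|.\tag{IV.1}
$$

The minimum is over states $\tau$ on $C$ with $\operatorname{supp}(I\otimes\tau)\subseteq\operatorname{supp}J$, and it is $+\infty$ if there are none. In the terminology of [14], $\log u(\mathcal M)$ is the smallest geometric Rényi divergence of order two from a replacer channel to $\mathcal M$.

Let $V=\sum_jV_j\otimes|j\rangle:A\to CE$ be a Stinespring isometry of $\mathcal M$ with linearly independent $V_j$. Call $U=\sum_jU_j\otimes|j\rangle$ *admissible* if, for some operator $\tau$ with $\operatorname{Tr}\tau=1$,

$$
U^\dagger(X\otimes I_E)V=\operatorname{Tr}(\tau X)\,I_A\qquad\text{for all }X.\tag{IV.2}
$$

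**Lemma 4.** *We have $u(\mathcal M)=\min\{\|U\|^2:U\text{ admissible}\}$. When this is finite, it is attained with $\tau$ a state.*

*Proof.* Let $\mathbf V$ and $\mathbf U$ be the matrices whose $j$th columns are $\sum_i|i\rangle\otimes V_j|i\rangle$ and $\sum_i|i\rangle\otimes U_j|i\rangle$. Then $\mathbf V$ is injective, $J=\mathbf V\mathbf V^\dagger$, and $\operatorname{Tr}_C\mathbf U\mathbf U^\dagger=(U^\dagger U)^{\mathsf T}$.

Condition (IV.2) says that $\sum_jV_j\rho U_j^\dagger=\operatorname{Tr}(\rho)\,\tau$ for all $\rho$, that is, $\mathbf V\mathbf U^\dagger=I\otimes\tau$. This is solvable exactly when the range of $I\otimes\tau$ lies in $\operatorname{supp}J$. The solution is then unique, and

$$
\|U\|^2=\big\|\operatorname{Tr}_C[(I\otimes\tau^\dagger)J^{-1}(I\otimes\tau)]\big\|=\big\|\operatorname{Tr}_C[J^{-1}(I\otimes\tau\tau^\dagger)]\big\|.
$$

Replacing $\tau$ by $(\tau\tau^\dagger)^{1/2}$ changes neither this value nor the range. The new trace is at least one, so normalizing it to a state does not increase the value. ∎

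**Theorem 2 (Exact complete contraction).** *For every finite-dimensional channel $\mathcal M$,*

$$
\eta^c(\mathcal M)=1-\frac1{u(\mathcal M)}.\tag{IV.3}
$$

*Moreover, let $\mathbb D$ be any divergence in Theorem 1 and let $\eta\in(0,1)$. The inequality*

$$
\mathbb D(\mathcal M\rho\|\mathcal M\sigma)\le\eta\,\mathbb D(\rho\|\sigma)+(1-\eta)\,\mathbb D(\rho_R\|\sigma_R)\tag{IV.4}
$$

*holds for all $R$ and all positive definite states on $RA$ if and only if $\eta\ge\eta^c(\mathcal M)$.*

*Proof.* Fix $\eta\in(0,1)$ and put $\kappa=\eta/(1-\eta)$. Inequality (IV.4) says that $\mathcal E_\eta\succeq_{\mathbb D}\mathcal M$. Also $u(\mathcal M)\ge1$, because (IV.2) gives $U^\dagger V=I$. By Theorem 1, it therefore suffices to show that the following are equivalent:

- (a) $u(\mathcal M)\le1+\kappa$;
- (b) $\mathcal E_\eta\succeq_D\mathcal M$;
- (c) $\eta^c(\mathcal M)\le\eta$;
- (d) there is a lift from $\mathcal M$ to $\mathcal E_\eta$.

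We will use the following identity. If $\eta Y_1+(1-\eta)Z_2=Z_1$, then

$$
\eta Y_1Y_1^\dagger+(1-\eta)Z_2Z_2^\dagger=Z_1Z_1^\dagger+\kappa^{-1}(Z_2-Z_1)(Z_2-Z_1)^\dagger.\tag{IV.5}
$$

*(a) ⇒ (b).* Take an optimal $U$ and a state $\tau$ from Lemma 4, and put $W=U-V$. Then $W^\dagger V=0$ and $W^\dagger W=U^\dagger U-I\le\kappa I$. Hence $WW^\dagger\le\kappa(I-VV^\dagger)$.

For Hermitian $Z$ on $RC$, put

$$
Z_1=V^\dagger ZV=\mathcal M^\dagger(Z),\qquad Z_2=V^\dagger ZU=z\otimes I_A,\qquad z=\operatorname{Tr}_C[(I\otimes\tau)Z].
$$

These operators are Hermitian. Define $Y_1$ by $\eta Y_1+(1-\eta)Z_2=Z_1$, and let $Y=Y_1\oplus z$. Then $\mathcal E_\eta^\dagger(Y)=\mathcal M^\dagger(Z)$, and (IV.5) gives

$$
\mathcal E_\eta^\dagger(Y^2)=V^\dagger Z\big(VV^\dagger+\kappa^{-1}WW^\dagger\big)ZV\le\mathcal M^\dagger(Z^2).
$$

Theorem 1 now gives (b).

*(b) ⇒ (c).* Set $\rho_R=\sigma_R$ in (IV.4).

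*(c) ⇒ (d).* Let $S$ be trivial, and suppose first that $\operatorname{Tr}_Ah=0$. Take $\beta=\lambda I$ in (II.2). Then $\sigma+tH$ and $\sigma$ have the same reference marginal, so (c) applies after normalization. The measure $(1-s)\,ds$ and its reflection sum to Lebesgue measure. Letting $t\to0$ therefore gives

$$
\int_0^1\Gamma_s(\mathcal Mh;\mathcal M\alpha,\lambda\mathcal M(I))\,ds\le\eta\int_0^1\Gamma_s(h;\alpha,\lambda I)\,ds.
$$

For $a,b>0$, as $\lambda\to0$,

$$
\int_0^1\frac{ds}{sa+(1-s)\lambda b}=\frac{\log a-\log(\lambda b)}{a-\lambda b}\sim\frac{\log(1/\lambda)}a.
$$

Expand both sides in eigenbases and divide by $\log(1/\lambda)$. We obtain

$$
\Gamma_1(\mathcal Mh;\mathcal M\alpha)\le\eta\,\Gamma_1(h;\alpha)\qquad\text{whenever }\operatorname{Tr}_Ah=0.\tag{IV.6}
$$

For general $h$, let $v=\alpha_R^{-1}\operatorname{Tr}_Ah$ and write $h=\alpha(v\otimes I)+h_0$. Then $\operatorname{Tr}_Ah_0=0$, and

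$$
\Gamma_1(h;\alpha)=\Gamma_1(h_0;\alpha)+\langle v,\alpha_Rv\rangle,\qquad\langle v,\alpha_Rv\rangle=\Gamma_1(\operatorname{Tr}_Ah;\alpha_R).
$$

The same decomposition holds after $\mathcal M$, with the same $v$. Applying (IV.6) to $h_0$ gives

$$
\Gamma_1(\mathcal Mh;\mathcal M\alpha)\le\eta\,\Gamma_1(h;\alpha)+(1-\eta)\,\Gamma_1(\operatorname{Tr}_Ah;\alpha_R)=\Gamma_1(\mathcal E_\eta h;\mathcal E_\eta\alpha).
$$

Lemma 3 gives (d).

*(d) ⇒ (a).* Deleting the off-diagonal blocks of the lift preserves (III.2). We may therefore write $T(X)=T_1(X)\oplus\ell(X)$, where $\ell$ is a linear functional. Put $Z_1=\mathcal M^\dagger(Z)$ and $Z_2=\ell(Z)\otimes I_A$. By (III.2) and (IV.5),

$$
(Z_2-Z_1)(Z_2-Z_1)^\dagger\le\kappa\,V^\dagger Z(I-VV^\dagger)Z^\dagger V.\tag{IV.7}
$$

Taking $Z=I$ shows that $\ell(I)=1$.

Now take $Z=Z_0$. Recall that $PP^\dagger\le\kappa QQ^\dagger$ implies $P=QW$ for some $W$ with $\|W\|^2\le\kappa$. Hence (IV.7) yields such a $W:A\to CE$ with

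$$
Z_2-Z_1=V^\dagger Z_0(I-VV^\dagger)W.
$$

Let $U=V+(I-VV^\dagger)W$. Then $V^\dagger(X\otimes I)U=\ell(X)I_A$ for every basis element $X$, and hence for all $X$. Taking adjoints shows that $U$ is admissible. The two summands of $U$ have orthogonal ranges, so $\|U\|^2\le1+\kappa$. Lemma 4 gives (a). ∎

**Remark 3 (Computation).** By a Schur complement, $u(\mathcal M)$ is the value of the semidefinite program

$$
\min\Big\{t:\ \begin{pmatrix}J&I\otimes\tau\\I\otimes\tau&\Omega\end{pmatrix}\ge0,\ \ \operatorname{Tr}_C\Omega\le tI,\ \ \tau\ge0,\ \ \operatorname{Tr}\tau=1\Big\}.
$$

A Doeblin minorization $J\ge c\,I\otimes\tau$, with $\tau$ a state, gives $u\le1/c$. This recovers the bound $\eta^c\le1-c$ of [4]. Theorem 2 also shows that $\eta^c<1$ holds *only* when such a minorization exists for some $c>0$.

For the dual formula, let $C_0=\{v\in C:A\otimes v\subseteq\operatorname{supp}J\}$. For a state $\omega$ on $A$, let $Q_\omega$ be the compression of $\operatorname{Tr}_A[(\omega\otimes I)J^{-1}]$ to $C_0$. It is positive definite on $C_0$.

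**Corollary 2.** *For finite-dimensional channels, with a trace over $C_0=\{0\}$ read as zero,*

$$
1-\eta^c(\mathcal M)=\min_\omega\operatorname{Tr}Q_\omega^{-1},\qquad
1-\eta^c(\mathcal M_1\otimes\mathcal M_2)=\big(1-\eta^c(\mathcal M_1)\big)\big(1-\eta^c(\mathcal M_2)\big).
$$

*For a classical channel $K$, let $\mathcal Y_0=\{y:\min_xK(y|x)>0\}$. Then*

$$
1-\eta^c(K)=\min_P\sum_{y\in\mathcal Y_0}\Big(\sum_x\frac{P(x)}{K(y|x)}\Big)^{-1},\tag{IV.8}
$$

*where $P$ ranges over the input distributions.*

*Proof.* The feasible states in (IV.1) are those supported on $C_0$, and $u=\min_\tau\max_\omega\operatorname{Tr}\tau Q_\omega\tau$. The objective is convex in $\tau$ and linear in $\omega$, so the two optimizations can be exchanged. By Cauchy–Schwarz, $1\le\operatorname{Tr}(\tau Q_\omega\tau)\operatorname{Tr}Q_\omega^{-1}$, with equality for $\tau\propto Q_\omega^{-1}$. This proves the first formula, and (IV.8) is its special case for diagonal $J$.

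Let $\Pi$ be the projection onto $\operatorname{supp}J$. Then $0\le\operatorname{Tr}_A\Pi/\dim A\le I$, and $C_0$ is the eigenspace of this operator for the eigenvalue one. Hence the subspace $C_0$ of a product channel is the tensor product of the two subspaces. Product states $\tau$ in (IV.1) now give "$\ge$" in the product formula, and product states $\omega$ give "$\le$". ∎

## V. Contraction under $(\varepsilon,\delta)$-LDP

We now return to classical private mechanisms, observed by an adversary with quantum side information about the input.

**Theorem 3 (Sharp complete contraction under LDP).** *Let $k\ge2$, $\varepsilon\ge0$, $\delta\in[0,1]$ and $\theta=\frac{e^\varepsilon-1}{e^\varepsilon+1}$. Over all classical $(\varepsilon,\delta)$-LDP mechanisms $K$ with $k$ inputs and finitely many outputs,*

$$
\max_K\eta^c(K)=1-(1-\theta^2)\big(1-(k-1)\delta\big)_+.\tag{V.1}
$$

*The same value is the optimal constant in (IV.4) over this class, for every divergence in Theorem 1.*

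*Proof.* Let $m(y)=\min_xK(y|x)$ and $w(y|x)=\min\{K(y|x),e^\varepsilon m(y)\}$. Then $w$ vanishes outside $\mathcal Y_0$. For every $x$,

$$
1-\sum_yw(y|x)=\sum_y\big(K(y|x)-e^\varepsilon m(y)\big)_+\le\sum_{x'\ne x}E_{e^\varepsilon}\big(K(\cdot|x)\|K(\cdot|x')\big)\le(k-1)\delta.
$$

For $y\in\mathcal Y_0$, the numbers $w(y|x)$ lie in $[m(y),e^\varepsilon m(y)]$. By the Kantorovich inequality, their weighted harmonic mean is at least $4e^\varepsilon/(1+e^\varepsilon)^2=1-\theta^2$ times their weighted arithmetic mean. Therefore

$$
\Big(\sum_x\frac{P(x)}{K(y|x)}\Big)^{-1}\ge\Big(\sum_x\frac{P(x)}{w(y|x)}\Big)^{-1}\ge(1-\theta^2)\sum_xP(x)w(y|x).
$$

Summing over $y$ and using (IV.8) proves the upper bound.

For achievability, let $r=\min\{1,(k-1)\delta\}$. The mechanism uses two disjoint output alphabets:

- With probability $r$, it outputs a uniformly random input symbol *different from* $x$.
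- With probability $1-r$, it outputs the bit $\mathbf 1\{x=1\}$, flipped with probability $1/(e^\varepsilon+1)$.

The hockey-stick divergence $E_{e^\varepsilon}$ between any two distinct inputs equals $r/(k-1)\le\delta$, so the mechanism is $(\varepsilon,\delta)$-LDP. No output of the first kind belongs to $\mathcal Y_0$. Choosing $P(1)=1/2$ in (IV.8) gives $1-\eta^c(K)\le(1-r)(1-\theta^2)$, which proves (V.1). The last claim follows from Theorem 2. ∎

**Remark 4 (The role of $\delta$).** If $R$ is restricted to be classical, conditioning on it reduces the coefficient to the ordinary one. That coefficient is determined by pairs of inputs [15]. It is therefore at most $\delta+(1-\delta)\theta^2$, the value of (V.1) at $k=2$, for every alphabet size.

For $\delta=0$, Theorem 3 shows that the constant $\theta^2$ of [16] survives arbitrary quantum side information. For $\delta>0$, the parameter $\delta$ is replaced by $\min\{1,(k-1)\delta\}$. No contraction is guaranteed once $k\ge1+1/\delta$, even if $\varepsilon=0$.

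**Remark 5 (Quantum inputs).** Consider the depolarizing channel $\rho\mapsto p\rho+(1-p)\operatorname{Tr}(\rho)I/d$, with $d\ge2$ and $-1/(d^2-1)<p<1$. Both partial traces of $J^{-1}$ are multiples of $I$, so $\tau=I/d$ is optimal in (IV.1) and $u=d^{-3}\operatorname{Tr}J^{-1}$. This gives

$$
\eta^c=\frac{(d^2-1)p^2}{1+(d^2-2)p}.
$$

At $p=-1/(d^2-1)$, the kernel of $J$ contains the maximally entangled vector, so $C_0=\{0\}$ and $\eta^c=1$. Any two output states of this channel satisfy $\rho'\le\frac d{d-1}\sigma'$, which is the quantum $(\varepsilon,0)$-LDP condition with $\varepsilon=\log\frac d{d-1}$. Thus the bound for $\delta=0$ in Theorem 3 does not extend to general quantum mechanisms.

## VI. Conclusion

For finite-dimensional channels with a quantum reference, the operator convex Petz and maximal $f$-divergences and the monotone metrics induce only two nontrivial channel orders. Each has a description in terms of unbiased reproduction of operators. The two orders agree in comparisons with erasure channels, which yields an exact semidefinite formula for the complete contraction coefficient. For classical private mechanisms, this formula separates $\delta=0$ from $\delta>0$.

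Several questions remain open. We do not know whether the size of $R$ in (III.1) can be bounded, which would give a finite test for the completely less noisy order between general quantum channels. Our results also do not determine the complete contraction of hockey-stick divergences. Finally, the lower bound in Theorem 2 uses nearly singular states, so it would be of interest to find non-linear bounds, in the spirit of [1], that improve on the worst case away from such states.

## References

[1] T. Nuradha, I. George, and C. Hirche, "Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms," arXiv:2601.16845, 2026.

[2] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy, data processing inequalities, and statistical minimax rates," arXiv:1302.3203, 2013.

[3] C. Hirche, C. Rouzé, and D. Stilck França, "On contraction coefficients, partial orders and approximation of capacities for quantum channels," *Quantum*, vol. 6, p. 862, 2022.

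[4] I. George, C. Hirche, T. Nuradha, and M. M. Wilde, "Quantum Doeblin coefficients: Interpretations and applications," arXiv preprint, 2025.

[5] M.-D. Choi, M. B. Ruskai, and E. Seneta, "Equivalence of certain entropy contraction coefficients," *Linear Algebra Appl.*, vol. 208/209, 1994.

[6] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," arXiv:1609.06877, 2016.

[7] A. Makur and L. Zheng, "Linear bounds between contraction coefficients for $f$-divergences," arXiv:1510.01844.

[8] C. Hirche and M. Tomamichel, "Quantum Rényi and $f$-divergences from integral representations," arXiv:2306.12343, 2023.

[9] F. Hiai and M. B. Ruskai, "Contraction coefficients for noisy quantum channels," arXiv:1508.03551, 2015.

[10] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.*, vol. 40, 1999.

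[11] D. Petz, "Monotone metrics on matrix spaces," *Linear Algebra Appl.*, vol. 244, 1996.

[12] C. Zhu and X. Wang, "Quantum incapacity beyond no-cloning and PPT mechanism," preprint, 2026. Cited from memory; no proof above depends on it.

[13] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025, 2015.

[14] K. Fang and H. Fawzi, "Geometric Rényi divergence and its applications in quantum channel capacities," *Commun. Math. Phys.*, vol. 384, 2021.

[15] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," arXiv:2010.01987, 2020.

[16] S. Asoodeh and H. Zhang, "Contraction of locally differentially private mechanisms," *IEEE J. Sel. Areas Inf. Theory*, vol. 5, 2024.
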